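# Interventionist Mediation Analysis When Events Cannot Recur

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robins, Richardson and Shpitser represented path-specific counterfactuals as responses to interventions on components of treatment, and obtained a complete identification algorithm whose only obstacles are recanting districts and hedges. Their approach is often applied to event histories, where events such as diagnosis happen at most once. We show that in continuous time this restriction changes the answer. A hedge need not prevent identification, because an event that occurs just after entry can no longer respond to its causes. We give a necessary and sufficient graphical criterion for identifying conditional path-specific distributions with hidden variables, feedback, death, censoring and any prescribed limits on the numbers of events. It reduces to the earlier criterion when there are no event processes. Deciding identification is NP-complete when every event occurs at most once.

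**Keywords:** causal inference; mediation analysis; event history analysis

## 1. Introduction

Robins, Richardson and Shpitser (2020), hereafter RRS, describe mediation through an expanded graph in which each treatment is replaced by components. The components agree in the observed data but may be set to different values in a future trial. Building on Shpitser (2013) and Malinsky et al. (2019), their Proposition 4 and Theorem 3 decide when the resulting conditional distributions are identified in an acyclic graph with hidden variables. Correa et al. (2021) treat general nested counterfactuals and experimental data in such graphs.

Many applications concern event times (Didelez, 2019; Martinussen and Stensrud, 2023). Sufficient conditions for identification in continuous time are given by Røysland et al. (2025) and Ryalen et al. (2026), and Boeken and Mooij (2024) show that the ID algorithm is sound for dynamic models. We know of no complete criterion that uses the fact that certain events cannot recur.

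In Section 2 we define the model and give an example in which this fact identifies an effect despite a hedge. The argument uses a context-specific independence, as does the river blindness example of RRS. For such independences Tikka et al. (2019) give a sound calculus and prove NP-hardness, and Mokhtarian et al. (2022) give a complete algorithm when the contexts are values of observed roots. Our contexts involve confounded events and are reached only as a limit at time zero. Limits of this kind have long been used in duration analysis (Heckman and Honoré, 1989).

In Section 3 we state a criterion that (i) is necessary and sufficient, (ii) contains the identification theorem of RRS, and (iii) applies to data stopped by death or censoring. We also determine its complexity. The main proof is in the Appendix.

## 2. Treatment Components In Continuous Time

### 2.1 A Hypothetical Registry Study

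A registry records clinic visits ($X$), diagnosis ($Z$), start of treatment ($A$), a complication ($M$) and an outcome event ($Y$). Visits recur, while the other events occur at most once. One component $N$ of treatment acts on $M$ and another, $O$, acts on $Y$. Three independent unmeasured factors link visits with diagnosis, treatment and outcome:

$$X\to Z\to A\to M\to Y,\qquad A\to Y,\qquad X\leftrightarrow Z,\quad X\leftrightarrow A,\quad X\leftrightarrow Y. \tag{1}$$

We want the law of $Y$ when $N$ and $O$ are started at prescribed, possibly different, times.

The set $\{X,Z,A,Y\}$ is a hedge for $Y$. Unrolling (1) over four or more periods does not remove the hedge, since the path $X_1\to Z_2\to A_3\to Y_4$ remains inside one district. The algorithm of RRS therefore reports failure on either graph.

### 2.2 The Model And Its Expanded Graph

Let $\mathcal G$ have directed and bidirected edges on a finite set $V=V_0\cup V_1$.

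The members of $V_0$ are *baseline variables*, each with a finite state space of size at least two. As is usual in completeness results, these spaces are prescribed only for treatments.

The members of $V_1$ are *processes*. Process $i$ has a known limit $m_i\in\{1,2,\dots,\infty\}$, and its value $v_i$ is a finite set of at most $m_i$ event times in $(0,1)$. It is *limited* if $m_i<\infty$. Its at-risk indicator is $I_i(t)=1\{|v_i\cap(0,t)|<m_i\}$.

No edge is directed from $V_1$ to $V_0$, and directed cycles are allowed only within $V_1$. The *districts* of $T\subseteq V$ are its connected components under the bidirected edges inside $T$. We write $\operatorname{pa}(T)$ for the vertices outside $T$ with a child in $T$.

A *model* has finitely many independent hidden random elements, with arbitrary state spaces. Each is attached to a set of vertices that are pairwise joined by bidirected edges. Let $U_i$ collect those attached to $i$. Each vertex has a mechanism:

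- A baseline variable $i$ has a conditional distribution given its parents and $U_i$.
- A process $i$ has intensity $I_i(t)\lambda_i(t)$. Here $\lambda_i(t)$ is a measurable function of $t$, $U_i$, the baseline parents of $i$, and the events before $t$ of $i$ and its process parents.

Each treatment $k\in A\subseteq V$ has finitely many *components*. Each edge $k\to i$ carries a specified nonempty set of them, and the mechanism of $i$ takes these as separate arguments in place of $v_k$. In the observed law all components of $k$ equal $v_k$.

An intervention $x$ assigns to each component a value of its treatment. Substituting these values in the mechanisms gives a law $P^x$ for $V\setminus A$. The edge consistent path-specific distributions of RRS arise when every edge carries its own component and $x=a^\pi$.

We impose two regularity conditions.

**(A1)** The observed law of $V_0$ is positive, and $1/K\le\lambda_i\le K$ for a constant $K$ that may depend on the model.

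**(A2)** Each $\lambda_i(t)$ is jointly right-continuous in the event times of its component arguments.

Condition (A2) is used only to pass from almost every treatment time to a prescribed one.

Let $Y,W\subseteq V\setminus A$ be disjoint. We call $P^x(Y\mid W)$ *identified* if any two models with the same observed law admit a common version of this conditional distribution.

For a baseline variable, let $\mu_i$ be uniform and let $L_i$ be the $\mu_i$-density of its mechanism. For a process, let $\mu_i$ be the law of a unit Poisson process stopped at its $m_i$-th event, and put

$$L_{i,t}=\prod_{s\in v_i,\ s\le t}\lambda_i(s)\ \exp\Big\{-\int_0^t(\lambda_i(s)-1)I_i(s)\,ds\Big\},\qquad L_i=L_{i,1}.$$

Write $\mu_S=\bigotimes_{i\in S}\mu_i$. We use the likelihood formula of Jacod (1975) in the following form. If the hidden variables and all arguments from outside $S$ are fixed, then $\prod_{i\in S}L_i$ is the $\mu_S$-density of the unique law generated by the mechanisms of $S$. In particular it integrates to one.

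Define $Q[S]=\mathbb E\prod_{i\in S}L_i$, with expectation over the hidden variables. The likelihood formula and independence give the two rules of Tian and Pearl (2002):

$$Q[S]=\int Q[T]\,d\mu_{T\setminus S}\quad\text{if }S\subseteq T\text{ and no edge is directed from }T\setminus S\text{ to }S, \tag{2}$$

$$Q[T]=\prod_{C\text{ a district of }T}Q[C]. \tag{3}$$

The observed density is $Q[V]$. For $S\subseteq V\setminus A$, let $Q^x[S]$ be the same expression with the components set to $x$. It also obeys (2) and (3).

### 2.3 Identification In The Registry Study

In (1) the target is a margin of $Q^x[M]\,Q^x[Y]$. For a subject diagnosed at time $s$, the density of $(Z,A,M,Y)$ is

$$\mathbb E\Big[L_AL_ML_Y\int L_XL_Z\,d\mu_X\Big].$$

Diagnosis cannot recur, so $L_Z$ ignores visits after $s$. A visit before $s$ has probability $O(s)$. By (A1), the integral is therefore $1+O(s)$ times the value of $\lambda_Z(s)$ when there have been no visits, uniformly in the hidden variables.

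That value involves only $U_Z$, and $U_Z,U_A,U_M,U_Y$ are independent. Hence the density equals

$$c_s\,Q[A]\,Q[M]\,Q[Y]\,(1+O(s))$$

for a number $c_s$. The same holds for histories up to any time after $s$.

Consequently, as $s\downarrow0$, the observed hazards of $M$ and $Y$ given the past of $(Z,A,M,Y)$ converge to the hazards of the kernels $Q[M]$ and $Q[Y]$. Neither kernel depends on the time of diagnosis. Together with (A2), this identifies the effect in the whole population.

## 3. A Complete Criterion For Conditional Path-Specific Distributions

Conditioning on an early event cuts the influence of other processes on that event. However, it also selects on the event's hidden causes, and the event can no longer be integrated out. The criterion must account for both consequences.

Let $Y^*$ be the set of vertices with a directed path to $Y\cup W$ that avoids $A$. Paths of length zero are allowed throughout. Let $\mathcal G^*$ be the subgraph induced on $Y^*$, with the directed edges out of $W$ removed. Let $Y^\dagger$ be the union of its connected components that meet $Y$, using edges of both kinds.

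A district $D$ of $Y^*$ is *relevant* if $D\subseteq Y^\dagger$. This is the usual reduction for conditional queries (Tian, 2004; Correa et al., 2021). The district is *recanting* if the edges into $D$ carry two components of one treatment to which $x$ assigns different values.

Let $F(D)$ be the set of limited processes outside $D\cup\operatorname{pa}(D)$. For $E\subseteq F(D)$, form $\mathcal G_E$ from $\mathcal G$ by deleting every directed edge from a process into $E$. Bidirected edges and edges from baseline variables are kept.

**Definition.** An *$E$-obstruction* for $D$ is a set $T\supsetneq D$ such that

1. $T$ has a single district, and
2. every vertex of $T$ has a directed path in $\mathcal G_E$, lying inside $T$, to $D\cup(E\cap T)$.

An $\emptyset$-obstruction is a hedge (Shpitser and Pearl, 2006).

**Theorem 1.** *The distribution $P^x(Y\mid W)$ is identified if and only if every relevant district $D$ satisfies both of the following conditions:*

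*(a) $D$ is not recanting;*

*(b) for some $E\subseteq F(D)$, there is no $E$-obstruction for $D$.*

The proof is given in the Appendix. A proposed set $E$ can be checked as follows.

**Lemma 1.** *Start from $T=V$ and alternate two steps until $T$ is stable:*

- *(ancestral step) keep the vertices having a directed path in $\mathcal G_E$, inside $T$, to $D\cup(E\cap T)$;*
- *(district step) keep the district containing $D$.*

*There is no $E$-obstruction if and only if the final set is $D$.*

*Proof:* Every obstruction survives both steps. A stable set other than $D$ is an obstruction. $\square$

**Remarks:**

1. If $V_1=\emptyset$, then $P^x$ is the g-formula for the expanded graph and $F(D)=\emptyset$. Theorem 1 is then the identification theorem of RRS, written in terms of districts. More generally, (b) is the familiar hedge condition whenever $F(D)=\emptyset$. The substance of the theorem lies in the remaining case.
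2. In the registry study take $D=\{Y\}$ and $E=\{Z\}$. The ancestral step removes $X$, and the district step leaves $\{Y\}$. If $Z$ could recur without limit, the effect would not be identified.
3. Early events may overcome a hedge, but never a recanting district.
4. Enlarging $E$ can create an obstruction. For example, $D\cup\{e\}$ is one whenever $e\in E$ has a bidirected edge to $D$.

### 3.1 Death And Censoring

Let $\Gamma$ be a set of one-time events, each with a directed edge to every other process. Suppose all histories are stopped at the first event in $\Gamma$. Censoring is represented by the members of $\Gamma\cap A$, whose components are assigned no events. Under $P^x$, stopping therefore occurs at the first event in $\Gamma\setminus A$.

**Corollary 1.** *Suppose that each of $W$ and $Y\cup W$ either contains no process or contains $\Gamma\setminus A$. Then the criterion of Theorem 1 is necessary and sufficient for identifying the stopped target from the stopped data.*

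The proviso says that a history is reported together with the event that ended it.

*Proof:* For sufficiency, take two models with the same stopped observed law. Reset each $\lambda_i$ to $1$ after the first event in any of its arguments from $\Gamma$, including its own history if $i\in\Gamma$. This preserves the graph, (A1), (A2) and the stopped laws.

After stopping, the reset models generate noise with a known law. Their full observed laws therefore agree, and Theorem 1 gives them a common $P^x(Y\mid W)$. By the proviso, stopped $Y$ is a function of $(Y,W)$, and the noise added to $W$ is independent of stopped $Y$ given stopped $W$. So the stopped targets agree.

For necessity, the models of Appendix A.2 differ in the probability that $Y$ is silent given that $W$ is silent. Silence means no events and specified baseline values. By the proviso, stopping changes neither the event that $W$ is silent nor the event that $Y\cup W$ is silent. $\square$

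### 3.2 The Complexity Of Deciding Identification

With $b$ limited processes, Lemma 1 decides identification in $2^b$ times polynomial time. No polynomial algorithm exists in general unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** *Deciding identification is NP-complete. This holds even if every vertex is a one-time event, there are no directed cycles, $|Y|=1$, $W=\emptyset$ and each treatment has one component.*

*Proof:* One set $E$ for each relevant district is a certificate. For hardness, take a 3-CNF formula and write $\bar\ell$ for the negation of a literal $\ell$. Start with $y\leftrightarrow h$. For both literals $\ell$ of every variable add

$$h\leftrightarrow p_\ell\leftrightarrow u_\ell,\qquad h\leftrightarrow e_\ell\leftrightarrow d_\ell,\qquad p_\ell\to e_{\bar\ell},\qquad e_\ell\to u_\ell\to y,\qquad d_\ell\to y.$$

For each clause $j$, with literals $\ell_1,\ell_2,\ell_3$, add

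$$h\leftrightarrow k_{j1}\leftrightarrow k_{j2}\leftrightarrow k_{j3}\leftrightarrow c_j,\qquad h\to c_j\to y,\qquad k_{jr}\to d_{\ell_r}\quad(r=1,2,3).$$

Let $Y=\{y\}$ and $A=\operatorname{pa}(\{y\})$. The only relevant district is $\{y\}$.

Given a satisfying assignment, take $E=\{e_\ell:\ell\text{ is false}\}$. For each true $\ell$, the steps of Lemma 1 remove $p_\ell,u_\ell,e_\ell,d_\ell$. For each $j$ they then remove some $k_{jr}$, and hence $c_j$. Finally they remove $h$, which isolates $y$.

Now suppose the formula is unsatisfiable, and take any $E$. Call $\ell$ true if $e_{\bar\ell}\in E$ and $e_\ell\notin E$. Opposite literals are never both true, so some clause $j$ has no true literal.

Let $T$ contain $y,h,c_j,k_{j1},k_{j2},k_{j3}$, together with $e_\ell,d_\ell$ for each literal $\ell$ of this clause. If such an $e_\ell$ is outside $E$, then so is $e_{\bar\ell}$, and we also add $p_\ell,u_\ell,e_{\bar\ell},p_{\bar\ell},u_{\bar\ell}$. The set $T$ has one district. Each of its vertices is in $E$ or has a directed path to $y$ in $\mathcal G_E$ inside $T$. Thus $T$ is an $E$-obstruction. $\square$

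## 4. Conclusion

Limits on the numbers of events identify path-specific distributions that the graph alone does not, and Theorem 1 determines exactly which ones. The gain relies on intensities that remain bounded and positive near entry. It also draws on a vanishing fraction of subjects, so estimation may be difficult. We have not treated estimation, dynamic regimes, or events that end the risk of only some other processes.

## Appendix

### A.1 Proof That The Criterion Is Sufficient

Take two models with the same observed law, and mark the second with a tilde.

**Lemma 2.** *If $D$ satisfies (b), then $Q[D]=\tilde Q[D]$ almost everywhere.*

*Proof:* Let $E=\{e_1,\dots,e_k\}$ be as in (b), and write $\mu=\mu_{V\setminus E}$. We make the events of $E$ occur ever earlier and show that the steps of Lemma 1 are stable in this limit.

**Step 1: early histories.** Put $\delta_n=1/(n(k+1))$. Choose a value $y^n$ of $E$ in which $e_r$ has all its $m_{e_r}$ events in $((r-1)\delta_n,r\delta_n)$. Such values have positive $\mu_E$-measure. By Fubini's theorem we can arrange that:

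- (i) $Q[V]=\tilde Q[V]$ holds $\mu$-almost everywhere when $v_E=y^n$.
- (ii) For each $r$ and all baseline values, the two densities of the history up to $r\delta_n$ agree at the history whose only events are those of $y^n$.

For $i\notin E$, let $L_i^n$ be $L_i$ evaluated at $v_E=y^n$. For $e\in E$ put

$$L_e^n=\prod_{s\in y^n_e}\lambda_e(s),$$

evaluated with $v_E=y^n$ and all other processes empty. This depends only on $U_e$ and the baseline parents of $e$.

Define $Q^n[S]=\mathbb E\prod_{i\in S}L_i^n$. These functions satisfy (3). They satisfy (2) for the graph $\mathcal G_E$, provided $T\setminus S$ is disjoint from $E$.

Let $N$ be the number of events outside $E$. By (A1) there is a constant $B$, independent of $n$ and $S$, such that in both models

$$B^{-1-N}\le Q^n[S]\le B^{1+N}. \tag{4}$$

For the lower bound, note that $\mathbb E\prod_{i\in S\cap V_0}L_i$ is at least the observed probability of the baseline configuration. All exponential moments of $N$ under $\mu$ are finite.

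Call $S$ *matched* if $Q^n[S]-\tilde Q^n[S]\to0$ in $\mu$-probability. By (4), this is equivalent to convergence in $L^2(\mu)$. It is also equivalent to the log ratio tending to zero in probability.

Order $V_0\cup E$ by listing $V_0$ topologically, followed by $e_1,\dots,e_k$. Call $T$ *recovered* if $T$ is matched and $T\cap J$ is matched for every initial segment $J$ of this order.

**Step 2: $V$ is recovered.** For $J\subseteq V_0$, the function $Q^n[J]$ is an observed marginal density. For $J=V_0\cup\{e_1,\dots,e_r\}$, the density in (ii) equals $Q^n[J]e^{O(\delta_n)}$. So every initial segment is matched.

A fixed $v_{V\setminus E}$ has no events before $k\delta_n$ once $n$ is large. No member of $E$ is at risk after $k\delta_n$. Hence $L_e=L_e^ne^{O(\delta_n)}$ for $e\in E$, uniformly in the hidden variables. By (i), $V$ is matched.

**Step 3: the ancestral step preserves recovery.** Suppose the step replaces $T$ by $S$. It removes no member of $E$, and $\mathcal G_E$ has no directed edge from $T\setminus S$ to $S$. Thus (2) obtains $Q^n[S]$ from $Q^n[T]$, and $Q^n[S\cap J]$ from $Q^n[T\cap J]$, by integration. Integration is a contraction on $L^2(\mu)$.

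**Step 4: the district step preserves recovery.** Let $C$ be a district of a recovered set $T$. If the segment $J$ ends at $i\in C$ and $J^-=J\setminus\{i\}$, then (3) gives

$$\frac{Q^n[C\cap J]}{Q^n[C\cap J^-]}=\frac{Q^n[T\cap J]}{Q^n[T\cap J^-]}.$$

By induction, every $C\cap J$ is matched.

It remains to match $C$. In the rest of this step $i$ denotes a process outside $E$, and we suppress $n$ in the new notation. Let $\Pi_t$ be $\prod_{j\in T}L_j^n$ with each such $L_i^n$ replaced by its version up to time $t$. Put

$$Z_t=\mathbb E\,\Pi_t,\qquad \alpha_i(t)=\frac{\mathbb E[\lambda_i(t)\Pi_{t-}]}{Z_{t-}}\in[1/K,K].$$

This is the projection used in the innovation theorem (Andersen et al., 1993). The bounds (4) also hold for $Z_t$.

Under $\mu$, the processes $M_i(t)=|v_i\cap(0,t]|-\int_0^tI_i\,ds$ are orthogonal square-integrable martingales with predictable variations $\int_0^t I_i\,ds$. Pathwise, $d\Pi_t=\Pi_{t-}\sum_{i\in T}(\lambda_i-1)\,dM_i$. Taking expectations over the hidden variables gives

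$$dZ_t=Z_{t-}\sum_{i\in T}(\alpha_i(t)-1)\,dM_i(t). \tag{5}$$

The martingale isometry now yields

$$\|Z_t-\tilde Z_t\|_2^2=\|Z_0-\tilde Z_0\|_2^2+\sum_{i\in T}\int\!\!\int_0^t\big\{Z_{s-}(\alpha_i-1)-\tilde Z_{s-}(\tilde\alpha_i-1)\big\}^2I_i\,ds\,d\mu .$$

This is nondecreasing in $t$ and tends to zero at $t=1$. So both $Z_{s-}-\tilde Z_{s-}$ and the expression in braces tend to zero in the measure $I_i\,ds\,d\mu$. By the lower bound in (4), so does $\alpha_i-\tilde\alpha_i$. Bounded convergence gives

$$\int\!\!\int_0^1\big(|\alpha_i-\tilde\alpha_i|+|\log\alpha_i-\log\tilde\alpha_i|\big)I_i\,ds\,d\mu\to0. \tag{6}$$

For $i\in C$, the factors from $T\setminus C$ cancel from $\alpha_i$ by independence. Solving (5) with $C$ in place of $T$ therefore gives

$$\log Q^n[C]=\log Q^n[C\cap(V_0\cup E)]+\sum_{i\in C}\Big\{\sum_{s\in v_i}\log\alpha_i(s)-\int_0^1(\alpha_i-1)I_i\,ds\Big\}.$$

For predictable $H\ge0$, the quantities $\sum_{s\in v_i}H(s)$ and $\int_0^1HI_i\,ds$ have the same $\mu$-mean. So (6) shows that $C$ is matched.

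**Step 5: conclusion.** By Lemma 1, $D$ is matched. Since $E$ is disjoint from $D\cup\operatorname{pa}(D)$, we have $Q^n[D]=Q[D]$ for every $n$, and likewise in the second model. $\square$

Now suppose $D$ also satisfies (a). Then $Q^x[D]$ is $Q[D]$ evaluated at a single value $a$ of the treatments in $\operatorname{pa}(D)$.

By Fubini's theorem, we can choose treatment values $a^r$, with the same baseline values and event counts as $a$ and event times decreasing to those of $a$, at which $Q[D]=\tilde Q[D]$ for almost all remaining arguments. Condition (A2) and bounded convergence give $Q^x[D]=\tilde Q^x[D]$ almost everywhere.

By (2) and (3), the $P^x$-density of $Y^*$ is the product of $Q^x[D]$ over its districts. Relevant factors depend only on $Y^\dagger\cup W$. The others depend only on $(Y^*\setminus Y^\dagger)\cup W$. Consequently

$$p^x(y\mid w)\ \propto\ \int\prod_{D\text{ relevant}}Q^x[D]\ d\mu_{Y^\dagger\setminus(Y\cup W)}.$$

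The right side is positive and common to both models. This proves sufficiency.

### A.2 Proof That The Criterion Is Necessary

Fix a relevant district $D$ that violates (a) or (b). We construct two models in two stages. The first creates a discrepancy under $P^x$ that is absent from the observed law. The second carries it to $Y$ given $W$.

The use of hidden signs follows the parity constructions of Shpitser and Pearl (2006) and Shpitser (2013), and the perturbations of Evans (2018). The additional difficulty here is that a limited process may be exhausted before it is needed. We must therefore combine the obstructions for all choices of $E$.

Choose $0<s_1<s_2<s_3<1$ as follows. If $D$ is recanting, fix two offending components. If they are processes, choose $s_1$ so that their assigned values have different numbers of events in $(0,s_1)$. If $D$ is not recanting, choose $s_1$ before every event assigned by $x$.

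Let each baseline variable outside $A$ be a pair of bits. The *first stage* consists of the first bits, the baseline treatments and all events before $s_2$.

For $q\in(0,1/2)$, let $\nu$ be the following product law on the first stage. First bits are zero with probability $q$, and baseline treatments are uniform. While at risk, processes have intensity $\rho$ before $s_1$, where $e^{-\rho s_1}=q$, and intensity $1$ on $[s_1,s_2)$.

Let $o_j$ indicate that the first bit of $j$ is zero or, for a process, that $j$ has no event before $s_1$. Its $\nu$-mean is $q$. Define

$$f_j=\begin{cases}o_j, & j\in\operatorname{pa}(D)\setminus A,\\ o_j-q,& j\in D\cap V_0,\\ o_j\big(1\{v_j\cap[s_1,s_2)=\emptyset\}-e^{-(s_2-s_1)}\big),& j\in D\cap V_1,\end{cases}$$

and let $\Delta$ be the product of all these $f_j$.

#### Realizing Perturbations

All functions of processes used in this part depend only on event counts in finitely many intervals $[a,b)$.

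A *signal* at a baseline vertex is a function of its first stage with $\nu$-mean zero. A signal at a process, with *start time* $a$, is a bounded function of its first stage with conditional $\nu$-mean zero given its events before $a$.

Let $T\supseteq D$ have one district. A *term on $T$* is a product $\prod_{i\in T}g_i\beta_i$, where $g_i$ is a signal at $i$ and $\beta_i$ is a bounded function of the first stages of the parents of $i$. Treatments enter $\beta_i$ through components. If $i$ is a process, $\beta_i$ may use events only before the start time of $g_i$.

For example, $\Delta$ is a term on $D$. Its signals are the $f_i$ for $i\in D$, with start time $s_1$ for processes. Each remaining $f_j$ is included in $\beta_i$ for one child $i\in D$ of $j$.

**Lemma 3.** *Let $\Phi_\ell$ be finitely many terms on sets $T_\ell$. For all sufficiently small real $\gamma_\ell$, there are first-stage mechanisms satisfying (A1) and (A2) whose likelihood factors $\Lambda_i$ relative to $\nu$ obey*

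$$\mathbb E\prod_{i\in S}\Lambda_i=1+\sum_{\ell:\,T_\ell\subseteq S}\gamma_\ell\Phi_\ell \tag{7}$$

*for all $S\subseteq V$ and all values of the components.*

*Proof:* Choose a bidirected spanning tree of each $T_\ell$. Attach an independent hidden fair sign to each edge of each tree. Let $\xi_{\ell i}$ be the product of the signs of tree $\ell$ at $i$, and set

$$\Lambda_i=1+\sum_{\ell:\,i\in T_\ell}\varepsilon_{\ell i}\,\xi_{\ell i}\,g_{\ell i}\,\beta_{\ell i},\qquad\prod_{i\in T_\ell}\varepsilon_{\ell i}=\gamma_\ell.$$

For small $\gamma_\ell$ we can choose the $\varepsilon_{\ell i}$ so that $1/2\le\Lambda_i\le3/2$. With the parents and signs fixed, $\Lambda_i$ is a density relative to $\nu_i$. This defines the baseline mechanisms.

For a process, the law $\Lambda_i\nu_i$ has intensity equal to the $\nu_i$-intensity times $\Lambda^+_{i,t}/\Lambda^-_{i,t}$. Here $\Lambda^\pm_{i,t}$ are the conditional means of $\Lambda_i$ given the events of $i$ before $t$, with and without an event at $t$. The ratio lies in $[1/3,3]$.

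A summand whose start time exceeds $t$ contributes zero to both means. Every other summand uses only parental events before $t$. So this is a valid mechanism. It satisfies (A2) because counts in intervals $[a,b)$ are right-continuous in the event times.

Finally, expand the product over $S$. Each vertex selects either the constant or one index $\ell$. The mean over signs vanishes unless each $\ell$ is selected by all of $T_\ell$ or by none of it. Two different indices cannot both be selected in full, because every $T_\ell$ contains $D$. This leaves (7). $\square$

#### The First Stage

**Lemma 4.** *For every $q$ and all sufficiently small $c>0$, there are two systems of first-stage mechanisms with the same observed law, for which the first stage of $Y^*$ under $P^x$ has $\nu$-densities $1+c\Delta$ and $1-c\Delta$.*

*Proof:* The observed density is (7) with $S=V$. The density of $Y^*$ under $P^x$ is (7) with $S=Y^*$ and the components set to $x$.

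**The recanting case.** By the choice of $s_1$, there is a $\pm1$-valued function $\sigma$, of a baseline value or a count before $s_1$, that separates the two assigned values. Multiply $\Delta$ by $\sigma$ evaluated at each of the two components. The result $\Delta'$ is a term on $D$. It equals $\Delta$ in the observed data and $-\Delta$ under $x$. Apply Lemma 3 once to $c\Delta$ and once to $c\Delta'$.

**The non-recanting case.** Now (b) fails. Write $F=F(D)$. Let $\Delta^+$ be $\Delta$ multiplied by $o_k$ for each process treatment $k\in\operatorname{pa}(D)$, read through a component entering $D$. This is a term on $D$, and it equals $\Delta$ under $x$.

Put $z_j=o_j/q$. For an $E$-obstruction $T$ define

$$\pi_{T,E}(z)=\prod_{j\in T\cap E}(1-z_j)\prod_{j\in(T\cap F)\setminus E}z_j .$$

We claim that some term on $T$ equals $\Delta^+\pi_{T,E}(z)$ in the observed data.

For $j\in T\setminus(D\cup E)$, let $r(j)$ be the next vertex on a shortest directed path in $\mathcal G_E$, inside $T$, to $D\cup(E\cap T)$. If $j$ is a process, then $r(j)$ is a process outside $E$. Give the processes in $T\setminus(D\cup E)$ disjoint windows $[a_j,b_j)\subset(0,s_1)$, placing those with longer shortest paths earlier.

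Keep the factors of $\Delta^+$ at $D$, and define the other signals as follows.

- For $j\in T\cap E$, take $g_j=1-z_j$, with start time $0$.
- For a baseline $j\in T\setminus D$, take the indicator of one first-stage value minus its mean. Put $h_j=1/g_j$.
- For an unlimited process $j\in T\setminus D$, take the indicator of no event in its window minus its mean, with start time $a_j$. Put $h_j=1/g_j$.
- For a limited process $j\in T\setminus(D\cup E)$, take
$$g_j=z_j-\frac{1\{\text{the first event of }j\text{ is in }[a_j,b_j)\}}{e^{-\rho a_j}-e^{-\rho b_j}},\qquad h_j=1\{j\text{ has no event before }b_j\}.$$
This $g_j$ has mean zero and vanishes if $j$ has an event before $a_j$. It is therefore a signal with start time $a_j$. Moreover $g_jh_j=z_j$.

Include each $h_j$ in $\beta_{r(j)}$, which the order of the windows permits. In the observed data, the resulting term is $\Delta^+\pi_{T,E}(z)$ times a factor $z_j$ for each limited $j\in T\cap\operatorname{pa}(D)$. For such $j$, $\Delta^+$ already contains $o_j$, and $o_jz_j=o_j/q$. Rescaling proves the claim.

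For every $E\subseteq F$ choose an $E$-obstruction $T_E$. The subcubes

$$\mathcal C_E=\{E'\subseteq F:\ E'\cap T_E=E\cap T_E\}$$

cover all subsets of $F$. The set $T_E$ is an $E'$-obstruction for every $E'\in\mathcal C_E$, since the definition involves only $E'\cap T_E$. A union of $E'$-obstructions is again one, because they all contain $D$.

Identify a subset of $F$ with the point of $\{0,1\}^F$ that vanishes exactly on it. By the preceding paragraph, each nonempty intersection of the subcubes has indicator $\pi_{T,E'}$ for some $E'$-obstruction $T$. Inclusion–exclusion gives integers $n_\ell$ and $E_\ell$-obstructions $T_\ell$ with

$$\sum_\ell n_\ell\,\pi_{T_\ell,E_\ell}(z)=1 \tag{8}$$

on $\{0,1\}^F$. Both sides are affine in each coordinate. So (8) holds for all real $z$, including $z_j=o_j/q$.

Apply Lemma 3 to $\pm c\Delta^+$ on $D$, together with the terms $\mp c\,n_\ell\Delta^+\pi_{T_\ell,E_\ell}$ on $T_\ell$. By (8), the observed density is $1$ for either sign.

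No $T_\ell$ lies in $Y^*$, because $T_\ell$ has one district and strictly contains the district $D$ of $Y^*$. Hence the densities of $Y^*$ under $P^x$ are $1\pm c\Delta$. $\square$

#### The Second Stage

Call a vertex outside $A$ *quiet* if its first bit is zero or, for a process, if it has no event before $s_2$. Call it *silent* if both bits are zero or, for a process, if it has no events at all. A set is quiet or silent if all its members are.

**Lemma 5.** *For some $q$, the two systems of Lemma 4 can be extended by common second-stage mechanisms so that they give different values of $P^x(Y\text{ silent}\mid W\text{ silent})$.*

*Proof:* For each bidirected edge inside $Y^\dagger$, add an independent hidden coin that is quiet with probability $q$. Regard it as a parent of both endpoints in $\mathcal G^*$. The *sources* are these coins and the vertices of $Y^\dagger\setminus W$. Let $d$ be their number.

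For $i\in Y^\dagger$, let $S_i$ be the set of sources with a directed path to $i$ in $\mathcal G^*$. Put

$$W'=W\cap Y^\dagger,\qquad S_Y=\bigcup_{y\in Y}S_y,\qquad S_\Delta=(D\cup\operatorname{pa}(D))\setminus(A\cup W).$$

**Step 1: overlap.** The sets $S_Y$ and $S_w$, for $w\in W'$, cover all sources. The set $S_\Delta$ consists of sources. It is nonempty, since otherwise $D$ would be a connected component of $\mathcal G^*$ contained in $W$, and so would not be relevant.

We claim that whenever the family $S_\Delta,S_Y,(S_w)_{w\in W'}$ is split into two nonempty groups, the groups share a source.

Suppose not, and give the groups different colours. Give each source the colour of the sets containing it, and each $w\in W'$ the colour of $S_w$. Every member of $S_i$ then has the colour of $i$.

Adjacent vertices in $Y^\dagger$ therefore have the same colour: the tail of an edge $j\to i$ of $\mathcal G^*$ lies in $S_i$, and the coin of $j\leftrightarrow i$ lies in $S_j\cap S_i$. So all of $Y^\dagger$ has the colour of $S_Y$. Every set in the family then has that colour, a contradiction.

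**Step 2: a nonzero polynomial.** Let $\chi_Y$ and $\chi_w$ indicate that $S_Y$ and $S_w$ are quiet, and put $\chi_R=\prod_{w\in R}\chi_w$ for $R\subseteq W'$. Let $\mathbb E_0$ denote expectation under $\nu$ and the coins, given that $W$ is quiet. Define

$$H_\theta=\prod_{w\in W'}(1+\theta_w\chi_w),$$

$$\Psi(\theta)=\mathbb E_0[\Delta\chi_YH_\theta]\,\mathbb E_0[H_\theta]-\mathbb E_0[\Delta H_\theta]\,\mathbb E_0[\chi_YH_\theta].$$

The coefficient of $\prod_{w\in W'}\theta_w$ in $\Psi$ is

$$\sum_{R\subseteq W'}\Big(\mathbb E_0[\Delta\chi_Y\chi_R]\,\mathbb E_0[\chi_{W'\setminus R}]-\mathbb E_0[\Delta\chi_R]\,\mathbb E_0[\chi_Y\chi_{W'\setminus R}]\Big). \tag{9}$$

Let $q\to0$ with $s_1,s_2$ fixed. The first product with $R=W'$ is the probability that all sources are quiet, times the value of $\Delta$ on that event. It is at least a positive constant times $q^d$.

Every other product splits the family of Step 1 into two nonempty groups. The sources are independent. Each $|f_j|$ and each indicator of quietness is at most $1$ and has mean $O(q)$. So each expectation contributes a factor $O(q)$ for every source in its group.

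The two groups cover all $d$ sources and share at least one. Each of these other products is therefore $O(q^{d+1})$. Fix $q$ small enough that (9) is positive. Then fix $\theta\in[0,1/2]^{W'}$ with $\Psi(\theta)\ne0$, and take $c$ from Lemma 4.

**Step 3: the mechanisms.** A vertex of $Y^\dagger$ is *alarmed* once one of its source parents is a non-quiet coin, a non-silent baseline variable, or a process that has had an event. For small $\eta>0$, use the following mechanisms in both models.

- A baseline source sets its second bit to the indicator of being alarmed, with error probability $\eta$.
- A process source has intensity $1/\eta$ while alarmed during $[s_2,s_3)$. It has intensity $\eta$ at all other times from $s_2$ on.
- A baseline $w\in W'$ has second bit zero with probability $1/2$ if alarmed, and $(1+\theta_w)/2$ otherwise.
- A process $w\in W'$ has intensity $\eta$ on $[s_2,s_3)$ and a constant intensity on $[s_3,1)$. The constant makes the probability of no event there $1/2$ if $w$ is alarmed at $s_3$, and $(1+\theta_w)/2$ otherwise.
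- All remaining second bits are fair, and all remaining intensities are $1$.

Intensities apply only while at risk. The two models satisfy (A1) and (A2). They have the same observed law, because the same kernel extends the same first-stage law.

As $\eta\to0$, with probability tending to one, a source vertex $i$ is silent exactly when $S_i$ is quiet. The same is true of silence up to $s_3$. Indeed, an alarm travels along each directed path of sources before $s_3$, since a process that is still silent is at risk. Conversely, $S_i$ contains the source parents of all its members. If $S_i$ is quiet, its first departure from silence must be spontaneous, which has probability $O(\eta)$.

It follows that in the two models

$$P^x(Y\text{ silent}\mid W\text{ silent})\ \longrightarrow\ \frac{\mathbb E_0[(1\pm c\Delta)\chi_YH_\theta]}{\mathbb E_0[(1\pm c\Delta)H_\theta]}.$$

Over a common denominator, the difference of these limits has numerator $2c\Psi(\theta)\neq0$. The probabilities therefore differ for sufficiently small $\eta>0$. $\square$

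Silence of $W$ is a single value of $W$ and has positive probability in both models. They therefore admit no common version of $P^x(Y\mid W)$. This proves necessity and completes the proof of Theorem 1.
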